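# A Short Proof of Convergence for Bayesian Learning in Normal Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Jordan (1990). Myopic Bayesian players repeat a finite normal form game, each knowing only their own payoffs. Their common prior is independent across players and has a density that is bounded above and bounded away from zero on the space of normalized games. The theorem states that expectations then approach the set of Nash equilibria in every game. The proof shrinks a convex set toward the true game and applies the pigeonhole principle. Under the same assumptions, it also bounds the number of periods in which expectations violate the equilibrium conditions by a given margin, uniformly over games and paths of play.

## 1. Introduction

Players who do not know one another's payoffs cannot calculate a Nash equilibrium, but they may learn one by watching each other play. Jordan (1990) showed that Bayesian updating accomplishes this. In his model the payoff functions are drawn once, independently, from a common prior. In each period every player makes a best response to the conditional distribution of current play given past play. His main result (Theorem 3.8 and Corollary 3.10 of that paper) assumes that the prior density is bounded above and bounded away from zero. It asserts that these conditional distributions approach the set of Nash equilibria for *every* game, with no exceptional set of probability zero.

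Related work treats forward-looking players (Kalai and Lehrer (1993), Jordan (1995)) and weaker assumptions on priors (Nyarko (1994, 1998)). In a model with a randomly drawn game, results of that kind hold almost surely, so they are silent about any single game of prior probability zero. Jordan (1992) obtains an exponential rate for sufficiently uniform priors when expectations converge to a regular equilibrium. I know of no proof of the theorem for every game other than the original one.

The present paper proves that theorem in full by a counting argument. The games consistent with the observed history form a convex set, which decreases over time. Whenever expectations are noticeably out of equilibrium, this set contains a game that the next observation refutes by a fixed margin. The games refuted in different periods are therefore a fixed distance apart, and a bounded space has room for only finitely many of them.

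The convex sets, the formula for the posterior, and the idea of using convexity and volume to control conditional probabilities are Jordan's. His proof extracts a subsequence along which expectations converge, slices each convex set with an indifference hyperplane, builds two cones on the slice, and computes their volumes. A separate comparison of successive expectations shows that one side of the slice becomes thin. The counting argument needs none of these steps, and it yields an explicit bound as well as convergence.

Both devices in the new argument are familiar in convex optimization. Shrinking a convex set toward a target point appears in the analysis of the center of gravity method (see Bubeck (2015), Section 2.1). Separating the points removed by successive cuts is the usual argument for the cutting-plane method of Kelley (1960). Gollapudi et al. (2021) apply cutting planes to a related problem, the design of algorithms that learn a linear payoff function from its maximizers. The proof below invokes no result from any of these works.

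Section 2 describes the model, Section 3 contains the proof, and Section 4 comments on the assumptions.

## 2. Bayesian Strategy Processes

**2.1 Definitions:** Players $p=1,\dots,n$ have finite strategy sets $S_p$, and $S=\prod_p S_p$. Payoff functions are normalized to lie in the closed Euclidean unit ball $B$ of $R^S$. A *game* is thus a point $x=(x_p)_p$ of the compact convex set $G=B^n\subset R^d$, where $d=n\cdot\#S$. We write $|x|=\max_{p,s}|x_p(s)|$, and note that $G\subset[-1,1]^d$.

If $\sigma$ is a probability distribution on $S$, its marginal on $S_p$ is denoted $\sigma_p$. The expected payoff of $a\in S_p$ against $\sigma$ is
$$x_p(a,\sigma)=\sum_{s\in S}\sigma(s)\,x_p(a,s_{-p}).$$
This is linear in $x$, continuous in $\sigma$, and at most $|x|$ in absolute value. A strategy of player $p$ is a *best response* to $\sigma$ in $x$ if it maximizes $x_p(\cdot,\sigma)$. A profile in $S$ is a best response if each of its components is one.

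The set $N(x)$ of *Nash equilibria* consists of the product distributions $\sigma$ such that, for each $p$, every $b$ with $\sigma_p(b)>0$ is a best response to $\sigma$ in $x$. The distance from $\sigma$ to $N(x)$ in the maximum norm is written $\|\sigma-N(x)\|$.

**2.2 Bayesian Strategy Processes:** Give the set $S^\infty$ of paths $s^\infty=(s_1,s_2,\dots)$ the product topology. Write $s^t=(s_1,\dots,s_t)$, with $s^0$ the empty history. For a Borel probability measure $\varphi$ on $G\times S^\infty$, let $\varphi(s^t)$ be the probability that play begins with $s^t$. When this is positive, let $\varphi(\cdot\,|\,s^t)$ be the conditional distribution of $s_{t+1}$. The *support* of a measure, written supp, is the smallest closed set of full measure.

Let $\mu=\mu_1\times\cdots\times\mu_n$ be a Borel probability measure on $G$. Following Jordan, we call $\varphi$ a *Bayesian strategy process* (BSP) for $\mu$ if

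i) the game has distribution $\mu$ under $\varphi$;

ii) whenever $(x_p,s^t,a)$ is in the support of the joint distribution of player $p$'s payoff function, the first $t\ge0$ profiles, and player $p$'s next strategy, $a$ maximizes $x_p(\cdot,\varphi(\cdot\,|\,s^t))$; and

iii) $\varphi(\cdot\,|\,s^t)$ is a product distribution whenever $\varphi(s^t)>0$.

**2.3 Remarks:** Let $(x,z^\infty)\in\operatorname{supp}\varphi$. The event that play begins with $z^t$ is an open neighborhood of this point, so $\varphi(z^t)>0$. Projections are continuous, so they map $\operatorname{supp}\varphi$ into the supports of the marginals. Hence 2.2 (ii) gives

$$z_{t+1}\text{ is a best response to }\varphi(\cdot\,|\,z^t)\text{ in }x,\quad\text{for every }t\ge0.\tag{1}$$

## 3. Convergence to Nash Equilibrium

We first show that the posterior is the prior restricted to a convex set. This is a version of Jordan's Proposition 3.6, proved here for all players at once. We then count the periods in which expectations are out of equilibrium.

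**3.1 Definitions:** The prior $\mu$ is *nearly uniform* if each $\mu_p$ has a Lebesgue density on $B$ that is bounded above and bounded away from zero. This is Jordan's hypothesis "$\mu_p\sim m$ for each $p$." Multiplying the densities, we obtain constants $0<\alpha\le\beta$ such that
$$\alpha\operatorname{vol}(E)\le\mu(E)\le\beta\operatorname{vol}(E)$$
for all Borel sets $E\subset G$, where vol is Lebesgue measure on $R^d$. Put $\kappa=\beta/\alpha$.

A distribution $\sigma$ on $S$ is *$\varepsilon$-defective* for a game $\pi$ if some player $p$ has a strategy $b$ with
$$\sigma_p(b)>\varepsilon\qquad\text{and}\qquad\max_{a\in S_p}\pi_p(a,\sigma)-\pi_p(b,\sigma)>\varepsilon.\tag{2}$$

Given a BSP $\varphi$ and a point $(\pi,s^\infty)\in\operatorname{supp}\varphi$, write $\sigma^t=\varphi(\cdot\,|\,s^t)$ and
$$C_t=\{x\in G:\ s_{\tau+1}\text{ is a best response to }\sigma^\tau\text{ in }x\text{ for all }0\le\tau<t\}.$$
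These sets are cut out of $G$ by weak linear inequalities, so they are compact and convex. They decrease with $t$, and by (1) they all contain $\pi$.

**3.2 Proposition:** Let $\varphi$ be a BSP for an absolutely continuous prior $\mu$, and let $(\pi,s^\infty)\in\operatorname{supp}\varphi$. Then for each $t$ we have $\mu(C_t)>0$, and the conditional distribution of the game given $s^t$ is $\mu(\,\cdot\,\cap C_t)/\mu(C_t)$.

**Proof:** The ties $x_p(a,\sigma^\tau)=x_p(b,\sigma^\tau)$, with $a\ne b$, define countably many hyperplanes in $R^d$. So $\varphi$-almost every $(x,z^\infty)$ satisfies (1) and has no such tie. For such a pair, if $z^\tau=s^\tau$, then $z_{\tau+1}$ is the unique best response to $\sigma^\tau$ in $x$. It therefore equals $s_{\tau+1}$ exactly when $s_{\tau+1}$ is a best response. By induction, $z^t=s^t$ if and only if $x\in C_t$. These two events thus agree up to a null set, and the first has positive probability. ∎

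**3.3 Theorem:** Let $\varphi$ be a BSP for a nearly uniform prior. Then for every $(\pi,s^\infty)\in\operatorname{supp}\varphi$,

i) for each $0<\varepsilon<1$, there are at most $\lceil 4\kappa d/\varepsilon^2\rceil^d$ values of $t$ for which $\varphi(\cdot\,|\,s^t)$ is $\varepsilon$-defective for $\pi$; and

ii) $\lim_{t\to\infty}\|\varphi(\cdot\,|\,s^t)-N(\pi)\|=0$.

**Proof:** Put $\lambda=\varepsilon/(\kappa d)\in(0,1)$, and shrink $C_t$ toward $\pi$ to obtain $D_t=\lambda\pi+(1-\lambda)C_t$. By convexity $D_t\subset C_t$, and $\operatorname{vol}(D_t)=(1-\lambda)^d\operatorname{vol}(C_t)$. By Proposition 3.2, the probability given $s^t$ that the game lies outside $D_t$ is
$$\frac{\mu(C_t\setminus D_t)}{\mu(C_t)}\le\kappa\bigl(1-(1-\lambda)^d\bigr)\le\kappa d\lambda=\varepsilon.\tag{3}$$

Call $t$ *bad* if $\sigma^t$ is $\varepsilon$-defective for $\pi$. For a bad $t$, choose $p$ and $b$ as in (2). Given $s^t$, player $p$ plays $b$ with probability greater than $\varepsilon$. By (3), there is positive probability that $b$ is played and the game lies in $D_t$. Hence, by (1), there is some $y^t\in C_t$ such that $b$ is a best response to $\sigma^t$ in the game $\lambda\pi+(1-\lambda)y^t$.

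Let $a$ be player $p$'s component of $s_{t+1}$, and consider the linear function
$$f(x)=x_p(a,\sigma^t)-x_p(b,\sigma^t).$$
Since $a$ is a best response in $\pi$, (2) gives $f(\pi)>\varepsilon$. The choice of $y^t$ gives $\lambda f(\pi)+(1-\lambda)f(y^t)\le0$. Therefore $f(y^t)<-\lambda\varepsilon$. On the other hand, $f\ge0$ on $C_{t+1}$, which contains $y^u$ for every bad $u>t$. For all such $u$,
$$2\,|y^u-y^t|\ \ge\ f(y^u)-f(y^t)\ >\ \lambda\varepsilon.$$
Cover $[-1,1]^d$ by $\lceil4/(\lambda\varepsilon)\rceil^d$ cubes of side $\lambda\varepsilon/2$. Each cube contains $y^t$ for at most one bad $t$, which proves (i).

For (ii), the distributions on $S$ form a compact set, so it is enough to show that each cluster point $\sigma$ of $(\sigma^t)$ lies in $N(\pi)$. By 2.2 (iii), $\sigma$ is a product distribution. If it were not an equilibrium, it would satisfy the strict inequalities (2) for some $p$, $b$ and $0<\varepsilon<1$. So would $\sigma^t$ for infinitely many $t$, contrary to (i). ∎

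**3.4 Remarks:** Part (ii) is Jordan's Theorem 3.8, with the same hypotheses. Part (i) is additional. Its bound depends only on $\varepsilon$, $\kappa$ and $d$. It limits the number of bad periods and makes no claim about when the last one occurs.

For completeness we also derive Jordan's restatement of the theorem, his Corollary 3.10.

**3.5 Corollary:** Let $\varphi$ be a BSP for a nearly uniform prior. For $\pi\in G$, let $L(\pi,\varphi)$ be the set of limits $\lim_k\varphi(\cdot\,|\,s^{t_k})$, where each history $s^{t_{k+1}}$ properly extends $s^{t_k}$, and each $(\pi,s^{t_k})$ is in the support of the marginal of $\varphi$ on $G\times S^{t_k}$. Then $\emptyset\ne L(\pi,\varphi)\subset N(\pi)$ for every $\pi\in G$.

**Proof:** The projection of the compact set $\operatorname{supp}\varphi$ on $G$ is closed and has $\mu$-measure one. Since $\operatorname{supp}\mu=G$, this projection is all of $G$. So $(\pi,s^\infty)\in\operatorname{supp}\varphi$ for some $s^\infty$. The expectations along this path have a cluster point, and it belongs to $L(\pi,\varphi)$.

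Now take any histories $s^{t_k}$ as in the definition of $L(\pi,\varphi)$, and let $s^\infty$ be the path they determine. Every neighborhood of $(\pi,s^\infty)$ contains a set $V\times\{z^\infty:z^{t_k}=s^{t_k}\}$, with $V$ an open neighborhood of $\pi$, and each such set has positive probability. Thus $(\pi,s^\infty)\in\operatorname{supp}\varphi$, and Theorem 3.3 (ii) puts the limit in the closed set $N(\pi)$. ∎

## 4. Conclusion

Apart from absolute continuity, the bounds on the prior density enter the proof of Theorem 3.3 only through (3). This shows that the lower bound is needed only near the game being played. Suppose that $\mu\le\beta\operatorname{vol}$ on $G$, but that $\mu\ge\alpha\operatorname{vol}$ is known only on $\{x\in G:|x-\pi|\le2\rho\}$, where $0<\rho\le1$. The set $(1-\rho)\pi+\rho C_t$ lies in this neighborhood and in $C_t$, so $\mu(C_t)\ge\alpha\rho^d\operatorname{vol}(C_t)$. Then (3), and with it Theorem 3.3 for this game $\pi$, holds with $\kappa=\beta/(\alpha\rho^d)$.

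Independence across players is used only to identify cluster points as product distributions. The count in Theorem 3.3 (i) does not require it. That count is exponential in $d$, and I make no claim that it is sharp.
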